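# Does Sensitivity Accumulate in Differentially Private Distributed Constrained Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private distributed projected gradient descent, each user repeatedly projects onto a private constraint set. The existing analysis adds the sensitivity of one projection at every iteration, which leads to noise of order $K^2$ for $K$ iterations. This paper asks how much of that accumulation is real. For arbitrary convex constraints, we show that $k$ projections are at most $\sqrt k$ times as sensitive as one, and that this is sharp. For electric vehicle charging there is no accumulation at all: the worst-case $\ell_2$-sensitivity is the same after any number of iterations, for every horizon $T\ge2$. This determines exactly the noise that the algorithm needs. The $\ell_1$-sensitivity does accumulate, with sharp leading coefficient $\frac12\ln T$. Finally, we classify box constraints with linear side equations whose columns come from a fixed finite set. Either the constraints split into weighted charging constraints and the sensitivity is bounded, or it grows at least as a power of $\min(k,T)$.

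## I. Introduction

A large fleet of electric vehicles (EVs) can be scheduled without a central solver. In the protocol of Gan, Topcu and Low [2], a server broadcasts a price-like signal. Each vehicle moves its tentative schedule against the signal and projects the result onto its own constraints. Those constraints record when the owner is at home and how far the owner drives, and the later signals depend on them.

Han, Topcu and Pappas [1] made this protocol differentially private [3] by perturbing the signals. They introduced the sensitivity $\Delta$ of one projection to a change of the constraint set, and bounded the sensitivity after $k$ projections by $k\Delta$. A user's schedule carries over from one iteration to the next, so some accumulation is to be expected. To our knowledge, it has not been asked whether it occurs, or for which constraints.

*Contributions.* We show that the true multi-step sensitivity controls the necessary noise from above and from below, and then compute it in three settings.

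1. For general convex sets, the sharp bound is $\sqrt k\,\Delta$.
2. For EV charging, the sensitivity is exactly $\sqrt{\delta r^2+(\delta r+\delta E)^2}$ for all $k\ge1$ and $T\ge2$. Here $\delta r$ and $\delta E$ are the adjacency parameters of [1]. We also find the leading term of the $\ell_1$-sensitivity.
3. Among boxes with side equations of finitely many column types, only products of weighted charging constraints and intervals have bounded sensitivity. For example, also prescribing the charging bill is harmless under a two-level tariff, but causes polynomial growth under a three-level tariff.

*Related work.* The closest work is [1], whose bound $k\Delta$ is the only one we know for this algorithm. Hsu et al. [4] and Dobbe et al. [5] use dual methods in which a user's response to the dual variables has no memory, so the question does not arise. Bassily et al. [6] obtained square-root growth for subgradient descent under a change of the *loss*. Our general bound uses monotonicity in a similar way for a change of the *constraint*.

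For a fixed polyhedral family, boundedness in $k$ follows from classical results. Products of projections onto finitely many affine subspaces have bounded orbits [7], [8], with recent extensions in [9], [10]. Relatedly, the Skorokhod map of a polyhedron with normal reflection is Lipschitz [11], [12]. The constants in these results depend on the whole arrangement, hence on $T$. Our results give the exact constant for EV charging and decide when a constant independent of $T$ exists. We integrate local sensitivities, as [1] does for one projection. Derivatives of continuous-time Skorokhod maps are studied in [13].

*Paper organization.* Sections II and III give the background and the problem, and Section IV states the results. Sections V–VII treat general constraints, EV charging and side constraints. Section VIII gives a numerical example. The lemmas are proved in the appendices.

## II. Background: Private distributed projected gradient descent

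### A. Notation

We write $\|\cdot\|$ for the $\ell_2$-norm, $[T]$ for $\{1,\dots,T\}$, and $\preceq$ for entrywise inequality. The indicator vector of $B\subseteq[T]$ is $\mathbf 1_B$. The Euclidean projection onto a nonempty closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. When a vector already has a subscript, its entries are written as in $y_j(t)$.

### B. The algorithm

The task is to minimize $U(\sum_{i=1}^n r_i)$ subject to $r_i\in\mathcal C_i\subseteq\mathbb R^T$, where $U$ is convex and $\nabla U$ is $L$-Lipschitz. The method of [1] is as follows. We omit its local averaging of the iterates, which does not affect the signals.

> **Algorithm 1.** Fix initial points $r_i^{(1)}$ independently of the data, step sizes $\alpha_k>0$, and a noise scale $\lambda$. For $k=1,\dots,K$:
>
> 1. Set $w_1=0$. For $k>1$, draw $w_k$ with density proportional to $\exp(-\|w\|/\lambda)$.
> 2. Broadcast $\hat p^{(k)}=p^{(k)}+w_k$, where $p^{(k)}=\nabla U(\sum_i r_i^{(k)})$.
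> 3. Update $r_i^{(k+1)}=\Pi_{\mathcal C_i}(r_i^{(k)}-\alpha_k\hat p^{(k)})$.

The constraint sets belong to a family with a symmetric adjacency relation. Two databases are adjacent if one user's set is replaced by an adjacent set. The algorithm is $\epsilon$-differentially private if such a replacement changes the probability of every event concerning the signals by a factor of at most $e^\epsilon$. By [1, Theorem 6], it suffices to take
$$\lambda=\frac{K(K-1)L\Delta}{2\epsilon},\qquad \Delta=\sup\{\|\Pi_{\mathcal C}(v)-\Pi_{\mathcal C'}(v)\|: v\in\mathbb R^T,\ \mathcal C,\mathcal C'\text{ adjacent}\}.\tag{1}$$

## III. Problem formulation

### A. Sensitivity after $k$ steps

Given adjacent sets, a common initial point $x_0=x_0'$ and inputs $u_1,u_2,\ldots\in\mathbb R^T$, let
$$x_j=\Pi_{\mathcal C}(x_{j-1}+u_j),\qquad x_j'=\Pi_{\mathcal C'}(x'_{j-1}+u_j).\tag{2}$$

**Definition 1** ($k$-step sensitivity). Let $\Sigma_k$ be the supremum of $\|x_k'-x_k\|$ over all these choices. Let $\Sigma_k^{(1)}$ be the corresponding supremum in the $\ell_1$-norm.

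Thus $\Sigma_1=\Delta$. Both sequences are nondecreasing, because a zero input leaves a feasible point in place.

**Problem 2.** Determine $\Sigma_k$. For $K\ge2$, determine the least noise scale $\lambda^*$ that makes Algorithm 1 $\epsilon$-differentially private for all $n$, all admissible $U$, and all initial points and step sizes.

### B. Example application: EV charging

A vehicle with maximum rates $a\in\mathbb R^T$ and energy demand $b$ has the constraint set
$$\mathcal C(a,b)=\{x:0\preceq x\preceq a,\ \mathbf 1^\top x=b\}.$$
As in [1], two nonempty sets $\mathcal C(a,b)$ and $\mathcal C(a',b')$ are adjacent if
$$\|a'-a\|_1\le\delta r,\qquad \|b'-b\|\le\delta E.\tag{3}$$
It is shown in [1, Theorem 8] that $\Delta\le2\delta r+\delta E$.

### C. Charging with side constraints

More generally, let $\mathcal A\subset\mathbb R^q$ be finite. For a public matrix $A$ with columns $A_1,\dots,A_T\in\mathcal A$, consider
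$$\mathcal C(a,b)=\{x:0\preceq x\preceq a,\ Ax=b\}\tag{4}$$
with adjacency (3). Let $\Sigma_k(\mathcal A,T)$ be the largest $k$-step sensitivity over all such matrices. We call $\mathcal A$ *decoupled* if the distinct lines spanned by its nonzero elements are linearly independent.

For example, prescribing both the energy and the bill under a tariff $\pi_t$ gives $A_t=(1,\pi_t)^\top$. This is decoupled exactly when the tariff has at most two levels.

## IV. Overview of main results

### A. Results for general constraints

The two parts of Problem 2 are tied together.

**Proposition 3.** *For every family of constraints,*
$$\frac L\epsilon\max\Big\{(K-1)\Sigma_1,\ \max_{1\le k<K}\tfrac12(K-k)\Sigma_k\Big\}\le\lambda^*\le\frac L\epsilon\sum_{k=1}^{K-1}\Sigma_k.$$

**Theorem 4.** *For adjacent sets and all $v,v'\in\mathbb R^T$,*
$$\|\Pi_{\mathcal C}(v)-\Pi_{\mathcal C'}(v')\|^2\le\|v-v'\|^2+\Delta^2.\tag{5}$$
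*Consequently $\Sigma_k\le\sqrt k\,\Delta$. There is a family of planar sets for which equality holds for all $k$.*

Hence $\lambda^*\le\frac23K^{3/2}L\Delta/\epsilon$ for every family, and the exponent $3/2$ cannot be lowered in general.

### B. Results for the case of EV charging

**Theorem 5.** *For EV charging with any $T\ge2$ and any $k\ge1$,*
$$\Sigma_k=\sqrt{\delta r^2+(\delta r+\delta E)^2}.$$

The two sides of Proposition 3 now coincide.

**Corollary 6.** *For EV charging with $T\ge2$,*
$$\lambda^*=\frac{(K-1)L}{\epsilon}\sqrt{\delta r^2+(\delta r+\delta E)^2}.$$

The one-step bound of [1] is proved in the $\ell_1$-norm. That route cannot give Theorem 5, because the $\ell_1$-sensitivity does accumulate.

**Theorem 7.** *For EV charging with $T\ge2$,*
$$\Sigma_k^{(1)}\le(\tfrac12\ln T+3)\,\delta r+\delta E\quad\text{for all }k,\qquad \Sigma_k^{(1)}\ge(\tfrac12\ln T)\,\delta r\quad\text{for }k\ge T-1.$$

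### C. Results for side constraints

**Theorem 8.** *For each finite $\mathcal A\subset\mathbb R^q$ there are positive constants $C,c,\gamma$, depending only on $\mathcal A$, with the following properties.*

1. *In all cases, $\Sigma_k(\mathcal A,T)\le C\sqrt k\,(\delta r+\delta E)$.*
2. *If $\mathcal A$ is decoupled, then $\Sigma_k(\mathcal A,T)\le C(\delta r+\delta E)$ for all $k$ and $T$.*
3. *Otherwise, $\Sigma_k(\mathcal A,T)\ge c\min(k,T)^\gamma\,\delta r$ for all $k\ge1$ and $T\ge3(q+1)$.*

The one-step sensitivity is bounded in both cases, so it does not distinguish them. By Proposition 3, noise of order $K$ suffices in the decoupled case. Otherwise, for $\delta r>0$ and long horizons, noise of order at least $K^{1+\gamma}$ is necessary.

## V. Sensitivity and noise for general constraints

### A. From sensitivity to noise

*Proof (of Proposition 3).* The first signal does not depend on the data. Fix the values of the other signals, and let $p^{(j)}$ and $p'^{(j)}$ be the resulting gradients under two adjacent databases. The log-ratio of the two densities of $(\hat p^{(2)},\dots,\hat p^{(m)})$ is
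$$\Lambda_m=\frac1\lambda\sum_{j=2}^m\big(\|\hat p^{(j)}-p'^{(j)}\|-\|\hat p^{(j)}-p^{(j)}\|\big).$$
Only one user's iterates differ, so $\|p^{(j)}-p'^{(j)}\|\le L\Sigma_{j-1}$. This gives the upper bound.

Conversely, privacy implies $|\Lambda_m|\le\epsilon$ almost everywhere for each $m\le K$. By continuity this holds everywhere. Take any pair of trajectories (2) of length $k<K$. Let $n=1$ and $U(x)=\frac L2\|x-x_k\|^2$, and take any step sizes with $\alpha_1L\ne1$. We can then choose $r^{(1)}$ so that $r^{(1)}-\alpha_1\nabla U(r^{(1)})=x_0+u_1$.

Consider the signals $\hat p^{(j)}=-u_j/\alpha_j$ for $2\le j\le k$ and $\hat p^{(j)}=0$ for $j>k$. The two runs follow (2) and then rest at $x_k$ and $x_k'$. For $j>k$ we have $p^{(j)}=0$ and $p'^{(j)}=L(x_k'-x_k)$. Therefore
$$(K-k)L\|x_k'-x_k\|/\lambda=\Lambda_K-\Lambda_k\le2\epsilon.$$
For $k=1$ the bound improves to $\epsilon$, since $\Lambda_1=0$. ∎

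### B. The square-root law

*Proof (of Theorem 4).* Write $x=\Pi_{\mathcal C}(v)$, $x'=\Pi_{\mathcal C'}(v')$, $g=v-x$ and $g'=v'-x'$. For every $s>0$,
$$\Pi_{\mathcal C}(x+sg)=x,\qquad \Pi_{\mathcal C'}(x'+sg')=x'.$$
Hence $y_s=\Pi_{\mathcal C}(x'+sg')$ satisfies $\|y_s-x'\|\le\Delta$. Monotonicity of $\Pi_{\mathcal C}$ gives
$$(x-y_s)^\top\big(x-x'+s(g-g')\big)\ge0.$$
Dividing by $s$ and letting $s\to\infty$, we obtain $(x-x')^\top(g-g')\ge-\Delta\|g-g'\|$. Thus
$$\|v-v'\|^2\ge\|x-x'\|^2-2\Delta\|g-g'\|+\|g-g'\|^2\ge\|x-x'\|^2-\Delta^2.$$
This is (5), and $\Sigma_k^2\le k\Delta^2$ follows by induction.

For sharpness, declare each convex polygon $\mathcal C$ adjacent to its closed $\Delta$-neighborhood $\mathcal C'$. The two projections of any point are at most $\Delta$ apart. Set $e_0=0$ and $e_j=e_{j-1}+\Delta n_j$, where $n_j$ is a unit vector orthogonal to $e_{j-1}$. Then $\|e_k\|=\sqrt k\,\Delta$.

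Take a polygon circumscribed about the unit circle and touching it at $n_1,\dots,n_k$. Let $\mathcal C$ be its dilation by a factor $R$ so large that $Rn_j+e_{j-1}\in\mathcal C$ for all $j\le k$. Choose inputs with $x_{j-1}+u_j=(R+\Delta)n_j$, so that $x_j=Rn_j$. If $x'_{j-1}-x_{j-1}=e_{j-1}$, then $x'_{j-1}+u_j=Rn_j+e_j$ already lies in $\mathcal C'$. Hence $x_j'-x_j=e_j$ for all $j\le k$. ∎

## VI. Sensitivity computation: The case of EV charging

### A. Local sensitivity

We begin with three facts about the sets (4). Replacing $\mathbb R^q$ by the range of $A$, we may assume that $A$ has rank $q$.

A *pattern* is a pair $(J,H)$ of disjoint subsets of $[T]$ such that the columns $A_t$, $t\in J$, span $\mathbb R^q$. The slots in $J$ are free, those in $H$ are at their maximum, and the others are zero. Let $P_{J,H}(v;a,b)$ be the projection of $v$ onto the affine subspace
$$\{x: Ax=b,\ \ x_t=a_t\text{ for }t\in H,\ \ x_t=0\text{ for }t\notin J\cup H\}.$$
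Its entries on $J$ are $v_t-A_t^\top\nu$ for a unique multiplier $\nu$. Both the projection and $\nu$ are linear in $(v,a,b)$.

A *linearized trajectory driven by* $(\dot a,\dot b)$ is a sequence
$$e_0=0,\qquad e_j=P_{J_j,H_j}(e_{j-1};\dot a,\dot b),$$
with arbitrary patterns. For fixed patterns it is linear in $(\dot a,\dot b)$.

**Lemma 9** (Linearization). *For nonempty sets $\mathcal C(a,b)$ and $\mathcal C(a',b')$, the difference $x_k'-x_k$ in (2) is a convex combination of endpoints $e_k$ of linearized trajectories driven by $(a'-a,b'-b)$.*

**Lemma 10** (Realization). *Suppose that $T\notin J_j$ and $H_j\subseteq\{T\}$ for all $j\le k$. Suppose also that there are vectors $x_j\succeq0$ with support $J_j$ and a common value of $Ax_j$. Then the endpoint of the linearized trajectory driven by $(\delta r\,\mathbf 1_{\{T\}},0)$ is the final difference of two trajectories (2) for adjacent sets.*

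The third fact describes linearized trajectories by duality. Given $\psi\in\mathbb R^T$ and free sets $J_1,\dots,J_k$, define the *fitting process* by $y_0=\psi$ and
$$z_j=\arg\min_z\sum_{t\in J_j}\big(y_{j-1}(t)-A_t^\top z\big)^2,\qquad y_j(t)=\begin{cases}y_{j-1}(t),&t\in J_j,\\ A_t^\top z_j,&t\notin J_j.\end{cases}\tag{6}$$

**Lemma 11** (Duality). *Let $e$ be the endpoint of the linearized trajectory that uses the patterns in the reverse order $(J_k,H_k),\dots,(J_1,H_1)$. Then*
$$\psi^\top e=z_k^\top\dot b+\sum_{t=1}^T\dot a_t\sum_{j:\,t\in H_j}\big(y_{j-1}(t)-y_j(t)\big).\tag{7}$$

*Proof (of Lemmas 9–11).* See Appendix I. ∎

### B. Global sensitivity in the $\ell_2$-norm

For use in Section VII, we allow one weighted equation $c^\top x=b$ with $|c_t|\ge1$ for all $t$. EV charging is the case $c=\mathbf 1$.

The norm of a linearized trajectory is not monotone. We therefore track the norm that it could have after one more step. For nonempty $B\subseteq[T]$ and $\tau\ge0$, define
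$$m_B=\sum_{t\in B}c_t^2,\qquad s_B(f)=\sum_{t\in B}c_tf_t,\qquad F_\tau(B,f)=\sum_{t\in B}f_t^2+\frac{\tau^2-s_B(f)^2}{m_B}.$$
The value $F_\tau(B,f)$ is the squared norm of $f|_B$ after it is shifted along $c|_B$ to have weighted sum $\tau$. In particular, it does not change when a multiple of $c$ is added to $f$ on $B$. For a singleton $B$ it is at most $\tau^2$.

**Lemma 12** (Exchange). *Let $B$ be a maximizer of $F_\tau(\cdot,f)$ of least cardinality among the nonempty subsets of $V\subseteq[T]$. If $|B|\ge2$ and $f_t=0$ for some $t\in B$, then*
$$|s_V(f)|\ge|s_B(f)|>\tau.$$

*Proof.* See Appendix II-A. ∎

**Proposition 13.** *If $\|\dot a\|_1\le\rho$ and $|\dot b|\le\beta$, every linearized trajectory satisfies*
$$\|e_k\|^2\le\rho^2+(\|c\|_\infty\rho+\beta)^2.$$

*Proof.* By linearity and convexity, and after relabeling the slots, we may assume $\dot a=\pm\rho\mathbf 1_{\{1\}}$. Put $\sigma=|c_1|\rho+\beta$ and $R^2=\rho^2+\sigma^2$. We show by induction that every point $f$ of the trajectory satisfies $\|f\|\le R$ and
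$$F_\sigma(B,f)\le\sigma^2\quad\text{for all nonempty }B\subseteq[T]\setminus\{1\},\tag{8}$$
$$F_\beta(B,f)\le R^2\quad\text{for all nonempty }B\subseteq[T].\tag{9}$$
These hold for $f=0$, since $m_B\ge1$.

Let $f$ be obtained from the previous point by a step with free set $J$. Then $|s_{[T]}(f)|\le\beta$, and $f$ vanishes outside $J\cup\{1\}$. If $1\notin J$, then $|f_1|\le\rho$. On $J$ the step adds a multiple of $c$, so (8) and (9) remain true for $B\subseteq J$. They also hold for singletons.

*The norm.* If $1\in J$, then $\|f\|^2\le F_\beta(J,f)\le R^2$. If $1\notin J$, then $|s_J(f)|\le\sigma$, and so $\|f\|^2\le\rho^2+F_\sigma(J,f)\le R^2$.

*Inequality (8).* Suppose that it fails. Let $B$ be a smallest maximizer of $F_\sigma(\cdot,f)$ in $V=[T]\setminus\{1\}$. It is neither a singleton nor a subset of $J$, so $f$ vanishes somewhere on $B$. Lemma 12 gives $|s_V(f)|\ge|s_B(f)|>\sigma$. Since $|s_{[T]}(f)|\le\beta$, this forces $|f_1|>\rho$. Hence
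$$F_\sigma(B,f)<\sum_{t\in B}f_t^2\le R^2-f_1^2<\sigma^2,$$
a contradiction.

*Inequality (9).* Suppose that it fails. Let $B$ be a smallest maximizer of $F_\beta(\cdot,f)$ in $V=[T]$. Again $|B|\ge2$ and $B\not\subseteq J$. Since $|s_V(f)|\le\beta$, Lemma 12 shows that $f$ has no zero on $B$. Thus $B\setminus J=\{1\}$, and $|f_1|\le\rho$.

Put $u=|s_B(f)|$ and $B_0=B\setminus\{1\}$. From $F_\beta(B,f)>R^2\ge\|f\|^2$ we get $u<\beta$. Therefore
$$\sigma^2-s_{B_0}(f)^2\ge(\beta+|c_1|\rho)^2-(u+|c_1|\rho)^2\ge\beta^2-u^2>0.$$
As $m_{B_0}\le m_B$, it follows that $F_\beta(B,f)\le\rho^2+F_\sigma(B_0,f)\le R^2$. This is again a contradiction. ∎

*Proof (of Theorem 5).* Lemma 9 and Proposition 13 give the upper bound. For the lower bound, let
$$b=\delta r+\delta E+1,\quad b'=\delta r+1,\quad a=(0,b,0,\dots,0),\quad a'=(\delta r,b,0,\dots,0).$$
A large positive multiple of $\mathbf 1_{\{1\}}$ projects to $(0,b,0,\dots,0)$ on $\mathcal C(a,b)$ and to $(\delta r,1,0,\dots,0)$ on $\mathcal C(a',b')$. Their distance is the claimed value, and $\Sigma_k\ge\Sigma_1$. ∎

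### C. Global sensitivity in the $\ell_1$-norm

For EV charging, $z_j$ in (6) is the mean of $y_{j-1}$ over $J_j$. If $\|\psi\|_\infty\le1$, then all $z_j$ and $y_j(t)$ lie in $[-1,1]$.

**Lemma 14** (Length of the path of means). *If $\|\psi\|_\infty\le1$, then $\sum_{j=2}^k|z_j-z_{j-1}|\le\ln T+\frac32$.*

*Proof.* See Appendix II-B. ∎

*Proof (of Theorem 7).* Let $\|\psi\|_\infty\le1$ and fix $t$. The sequence $y_j(t)$ starts at $\psi_t$ and then visits a subsequence of $(z_j)$. Its total variation is therefore at most $\ln T+\frac72$, and its net change is at most $2$ in absolute value. The absolute value of any sum of selected increments is at most half the sum of these two numbers. Hence (7) gives
$$|\psi^\top e|\le\delta E+(\tfrac12\ln T+3)\,\delta r.$$
Maximizing over $\psi$ and applying Lemma 9 proves the upper bound.

For the lower bound, let $\psi_t=(-1)^t$ for $t<T$ and $\psi_T=0$. For $j=1,\dots,T-1$, take $J_j=[T-j]$. Let $H_j=\{T\}$ if $T-j$ is odd, and $H_j=\emptyset$ otherwise. Then $y_j(T)=z_j$ equals $-1/(T-j)$ in the first case and $0$ in the second. With $(\dot a,\dot b)=(\delta r\,\mathbf 1_{\{T\}},0)$, formula (7) gives
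$$\|e\|_1\ge\psi^\top e=\delta r\sum_{m<T,\ m\text{ odd}}\frac1m\ge\frac{\delta r}2\ln T.$$
Lemma 10 applies with $x_j=\mathbf 1_{J_j}/|J_j|$. ∎

### D. Revisited: Suboptimality analysis

For the load-variance objective of [1], $L$ is of order $n^{-2}$. With $\ell_2$ noise of scale $\lambda$, the proofs of [1, Theorem 7 and Corollary 9] bound the expected suboptimality of the averaged iterates by $\mathcal O((1+nT\lambda)/\sqrt K)$. Substituting Corollary 6 and optimizing $K$ gives $\mathcal O((T\Delta/n\epsilon)^{1/2})$ when $n\epsilon\ge T\Delta$. The exponent obtained in [1] is $1/4$. This improves the guarantee for Algorithm 1; we do not claim that the rate is optimal among all private algorithms.

## VII. Sensitivity computation: Side constraints

By (7), the sensitivity is large when the path $(z_j)$ is long. With one equation this path lies on a line. When the column directions are dependent, each segment can be replaced by two sides of a triangle, at the cost of about doubling the number of slots. Repeating this gives a path similar to a Koch curve.

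*Proof (of Theorem 8).*

*Part 1.* The least-squares solution of a linear system of full column rank is a convex combination of the solutions of its nonsingular square subsystems [14]. Only finitely many such square matrices arise from $\mathcal A$. Hence, for $\|\psi\|\le1$, the vector $z_1$ and the entries of $y_1$ are bounded in terms of $\mathcal A$ alone. Formula (7) and Lemma 9 give $\Sigma_1\le C(\delta r+\delta E)$. Now apply Theorem 4.

*Part 2.* On each line choose a shortest nonzero element $v_i\in\mathcal A$. The columns on that line are $c_tv_i$ with $|c_t|\ge1$. By independence, $Ax=b$ splits into at most $q$ equations $\sum_tc_tx_t=b_i$ on disjoint blocks of slots. Here $b_i$ is a linear function of $b$ determined by $\mathcal A$.

The projection acts separately on the blocks, and Lemma 9 and Proposition 13 bound each block. On a slot with $A_t=0$, the projection clips to $[0,a_t]$, so $|x_j'(t)-x_j(t)|\le|a_t'-a_t|$ by induction. These slots contribute at most $\delta r$ in total.

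*Part 3.* Choose a minimal dependent collection of the lines, with representatives $v_0,\dots,v_m\in\mathcal A$. Then $2\le m\le q$, no two of these vectors are parallel, and any $m$ of them form a basis of their span. We identify this span with $\mathbb R^m$. A slot with column $v_i$ is said to have *type* $i$. For $\omega\in\Omega=\{1,2\}^{m+1}$, let
$$M(\omega)=\sum_i\omega_iv_iv_i^\top,$$
which is positive definite.

*Step 1: Every segment can be bent.* We claim that there is $\theta>1$ with the following property. For every $\omega\in\Omega$ and $d\in\mathbb R^m$, some $\omega'\in\Omega$ satisfies
$$\|\tilde d\|+\|d-\tilde d\|\ge\theta\|d\|,\qquad\text{where }\tilde d=\tfrac12M(\omega')^{-1}M(\omega)d.\tag{10}$$
Suppose that $d\ne0$ and that $\tilde d$ is parallel to $d$ for every $\omega'$. Then all the vectors $M(\omega')d$ lie on one line through the origin. Taking differences, so do all the vectors $(v_i^\top d)v_i$. At least two of the numbers $v_i^\top d$ are nonzero, since any $m$ of the $v_i$ span $\mathbb R^m$. This makes two of the $v_i$ parallel, which is impossible.

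Thus, for each $\omega$, the maximum of $\|\tilde d\|+\|d-\tilde d\|$ over $\omega'$ exceeds $1$ on the unit sphere. It is continuous in $d$, so compactness proves the claim.

*Step 2: Refinement.* Start with a set $J_1$ containing one slot of each type, and let $\psi$ be the indicator of its slot of type $0$. Put $z_0=0$. The one-step fitting process has $z_1=M(\mathbf 1)^{-1}v_0$. Write $\ell=\|z_1\|>0$.

For each $h\ge0$, we construct a sequence of $2^h$ free sets with these properties:

- Together they use at most $3\cdot2^h-2$ slots of each type, including the initial slots.
- The vector of type counts of each set is $2^l\omega$ for some $0\le l\le h$ and $\omega\in\Omega$.
- The fitting process satisfies $\sum_j\|z_j-z_{j-1}\|\ge\ell\theta^h$.

The case $h=0$ is done. Given the sequence for $h$, take a pool of $3\cdot2^h$ unused slots of each type. These slots are never free and $\psi$ vanishes on them, so they satisfy $y_{j-1}(t)=A_t^\top z_{j-1}$ for every $j\ge1$.

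Suppose that $J_j$ has type counts $2^l\omega$. Choose $\omega'$ as in (10) for $d=z_j-z_{j-1}$. Let $N_j$ be a subset of the pool with type counts $2^l(2\omega'-\omega)$; these lie between $0$ and $3\cdot2^h$. Replace the step $J_j$ by the two steps
$$J_j\cup N_j,\quad J_j.$$

The first new step does not change $y$ on $J_j$, and the outcome of the second depends only on those entries. So the pair of steps again ends at $(y_j,z_j)$, and all the replacements can be made together. The intermediate fit minimizes
$$(z-z_j)^\top M(\omega)(z-z_j)+(z-z_{j-1})^\top\big(2M(\omega')-M(\omega)\big)(z-z_{j-1}),$$
so it equals $z_{j-1}+\tilde d$. By (10), the length of the path is multiplied by at least $\theta$. The set $J_j\cup N_j$ has type counts $2^{l+1}\omega'$, which completes the induction.

*Step 3: From length to sensitivity.* Take the largest $h\ge0$ with $2^h\le k$ and $3(q+1)2^h\le T$. Then $2^h\ge\min(k,T)/(6(q+1))$. The construction fits into the slots $[T-1]$, and any leftover slots among these are given type $0$.

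Since the $v_i$ span $\mathbb R^m$, some $i$ satisfies
$$\sum_j|v_i^\top(z_j-z_{j-1})|\ge c_0\theta^h,$$
where $c_0>0$ depends only on $\mathcal A$. Give slot $T$ this type, so that $y_j(T)=v_i^\top z_j$. The increments of one sign carry at least half of the sum. Set $H_j=\{T\}$ at those steps and $H_j=\emptyset$ at the others. With $(\dot a,\dot b)=(\delta r\,\mathbf 1_{\{T\}},0)$, formula (7) gives
$$\|e\|\ge|\psi^\top e|\ge\tfrac12c_0\theta^h\,\delta r.$$

Every $J_j$ contains every type. Spreading unit mass uniformly over its slots of each type gives $x_j\succeq0$ with support $J_j$ and $Ax_j=\sum_iv_i$. Lemma 10 therefore applies. Since $\Sigma_k$ is nondecreasing, part 3 follows with $\gamma=\log_2\theta$. ∎

**Remark 15.** The vector $\psi$ above is a coordinate vector. The polynomial growth therefore appears in the charging rate of a single time slot.

## VIII. Numerical example

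The simulations in [1] use $\delta r=13.2$ and $\delta E=12$, and their typical run has $K=6$ and $\epsilon=0.1$. Evaluating the formulas above gives the following noise scales.

| Analysis | $\lambda\epsilon/L$ |
|---|---|
| Equation (1), with $\Delta$ replaced by $2\delta r+\delta E$ | $576$ |
| Proposition 3 and Theorem 4, with the same replacement | $\approx322$ |
| Exact value, Corollary 6 | $\approx142$ |

The noise variance can thus be divided by more than $16$ at the same privacy level. Equivalently, a run calibrated as in [1] for $\epsilon=0.1$ is in fact $0.025$-differentially private.

## IX. Conclusions

The sensitivity of repeated projections onto a private convex set grows at most as the square root of the number of iterations. For EV charging, its worst-case $\ell_2$ value does not grow at all, which determines the necessary noise exactly. Among boxes with side equations of finitely many column types, boundedness holds precisely when the equations decouple.

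Our lower bounds are worst-case statements, and those showing growth use constraint sets that are large compared with their perturbation. We have not determined the best exponent $\gamma$ in Theorem 8, which lies in $(0,\frac12]$. We also leave open whether $\sup_k\Sigma_k(\mathcal A,T)$ is always bounded by a polynomial in $T$.

## References

[1] S. Han, U. Topcu, and G. J. Pappas. Differentially private distributed constrained optimization. arXiv:1411.4105, 2014.

[2] L. Gan, U. Topcu, and S. H. Low. Optimal decentralized protocol for electric vehicle charging. *IEEE Trans. Power Systems*, 28, 2013.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[4] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu. Jointly private convex programming. In *SODA*, 2016.

[5] R. Dobbe, Y. Pu, J. Zhu, K. Ramchandran, and C. Tomlin. Customized local differential privacy for multi-agent distributed optimization. arXiv:1806.06035, 2018.

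[6] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In *NeurIPS*, 2020.

[7] R. Aharoni, P. Duchet, and B. Wajnryb. Successive projections on hyperplanes. *J. Math. Anal. Appl.*, 103, 1984.

[8] R. Meshulam. On products of projections. *Discrete Math.*, 154, 1996.

[9] H. H. Bauschke and T. T. Tung. On a result by Meshulam. arXiv:2506.22553, 2025.

[10] D. Reem and Y. Censor. On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging. arXiv:2607.25797, 2026.

[11] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.*, 35, 1991.

[12] P. Krejčí and A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. *Z. Anal. Anwend.*, 20, 2001.

[13] D. Lipshutz and K. Ramanan. On directional derivatives of Skorokhod maps in convex polyhedral domains. arXiv:1602.01860, 2016.

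[14] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139, 1990.

## Appendix I. Proofs on the local sensitivity

### A. Proof of Lemma 9

For each pattern, let $\mathcal R_{J,H}$ be the set of triples $(v,a,b)$ for which $x=P_{J,H}(v;a,b)$ and its multiplier $\nu$ satisfy
$$0\preceq x\preceq a,\qquad v_t-A_t^\top\nu\ge a_t\ \ (t\in H),\qquad v_t-A_t^\top\nu\le0\ \ (t\notin J\cup H).$$
This is a closed polyhedron. On it the optimality conditions hold, so $\Pi_{\mathcal C(a,b)}(v)=P_{J,H}(v;a,b)$.

These polyhedra cover all triples with $\mathcal C(a,b)\ne\emptyset$. To see this, let $x=\Pi_{\mathcal C(a,b)}(v)$. The constraints are linear, so there is a multiplier $\nu$ for which each slot $t$ satisfies one of the following:

1. $x_t=0$ and $v_t-A_t^\top\nu\le x_t$;
2. $x_t=a_t$ and $v_t-A_t^\top\nu\ge x_t$;
3. $v_t-A_t^\top\nu=x_t$.

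Fix one valid condition for each $t$. The vectors $\nu$ satisfying the chosen conditions form a nonempty polyhedron. It contains no line, since $A$ has rank $q$, so it has a vertex. At that vertex, let $J=\{t:v_t-A_t^\top\nu=x_t\}$, and let $H$ consist of the remaining slots with condition 2. The columns in $J$ span $\mathbb R^q$, and $(v,a,b)\in\mathcal R_{J,H}$.

Now interpolate linearly between $(a,b)$ and $(a',b')$, with parameter $s\in[0,1]$. All intermediate sets are nonempty, by convexity. Let $x_j(s)$ be the resulting iterates, with the initial point and inputs held fixed. The polyhedra $\mathcal R_{J,H}$ cover any segment of feasible triples by finitely many closed intervals. By induction on $j$, each $x_j(s)$ is therefore continuous and piecewise affine.

On each interval of a finite partition of $[0,1]$, all $k$ projections are given by fixed patterns. There the derivatives $dx_j/ds$ form a linearized trajectory driven by $(a'-a,b'-b)$. Integrating $dx_k/ds$ over $[0,1]$ proves the lemma. ∎

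### B. Proof of Lemma 10

Let $(e_j)$ be the linearized trajectory. Multiply all the $x_j$ by a common large factor so that $x_j+e_j\succeq0$, and let $b=Ax_j$. Take $a_T=0$ and $a'=a+\delta r\,\mathbf 1_{\{T\}}$. Choose the other entries of $a$ so large that $x_j\preceq a$ and $x_j+e_j\preceq a'$ for all $j$.

Let $g_j$ equal $0$ on $J_j$, $1$ on $H_j$, and $-1$ elsewhere. Put $x_0=x_0'=0$, and choose inputs with $x_{j-1}+u_j=x_j+Ng_j$. By the definition of $P_{J_j,H_j}$ and by linearity,
$$P_{J_j,H_j}(x_j+Ng_j;a,b)=x_j,\qquad P_{J_j,H_j}(x_j+Ng_j+e_{j-1};a',b)=x_j+e_j.$$
The multipliers do not depend on $N$. For large $N$, both triples therefore lie in $\mathcal R_{J_j,H_j}$. By induction, the two trajectories (2) are $x_j$ and $x_j+e_j$. ∎

### C. Proof of Lemma 11

Index the linearized trajectory backwards, so that $f_k=0$, $f_{j-1}=P_{J_j,H_j}(f_j;\dot a,\dot b)$ and $f_0=e$. The residual $\phi_j=y_j-A^\top z_j$ is supported on $J_j$, and the normal equations give $A\phi_j=0$. On $J_j$, the difference $f_{j-1}-f_j$ has the form $-A^\top\nu$. Hence $\phi_j^\top f_{j-1}=\phi_j^\top f_j$, and
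$$y_j^\top f_{j-1}=\phi_j^\top f_j+z_j^\top\dot b.$$
The right side equals $y_j^\top f_j$ for $j<k$, since $Af_j=\dot b$. It equals $z_k^\top\dot b$ for $j=k$. Also, $y_{j-1}-y_j$ vanishes on $J_j$, so
$$(y_{j-1}-y_j)^\top f_{j-1}=\sum_{t\in H_j}\dot a_t\big(y_{j-1}(t)-y_j(t)\big).$$
Summing over $j$, the left side telescopes to $\psi^\top e-z_k^\top\dot b$. ∎

## Appendix II. Proofs on the global sensitivity

### A. Proof of Lemma 12

Write $m=m_B$, $\mu=s_B(f)/m$ and
$$D_t=(f_t-c_t\mu)^2-c_t^2\tau^2/m^2.$$
Subtracting $\mu c$ from $f$ does not change $F_\tau$. After this subtraction, direct expansion gives
$$F_\tau(B,f)-F_\tau(B\setminus\{t\},f)=\frac{m}{m-c_t^2}D_t\qquad(t\in B),$$
$$F_\tau(B\cup\{t\},f)-F_\tau(B,f)=\frac{m}{m+c_t^2}D_t\qquad(t\notin B).$$
By the choice of $B$, we have $D_t>0$ on $B$ and $D_t\le0$ on $V\setminus B$.

At a slot of $B$ with $f_t=0$, the first inequality gives $|\mu|>\tau/m$, that is, $|s_B(f)|>\tau$. For $t\in V\setminus B$, the second gives $|f_t/c_t-\mu|\le\tau/m<|\mu|$. Thus $c_tf_t$ has the same sign as $s_B(f)$ for every such $t$, and $|s_V(f)|\ge|s_B(f)|$. ∎

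### B. Proof of Lemma 14

For $j\ge1$, the number $z_j$ is the mean of all the entries of $y_j$. We may therefore put
$$S_j=\sum_t(y_j(t)-z_j)_+=\sum_t(z_j-y_j(t))_+.$$
Define $\varphi(0)=0$ and $\varphi'(g)=\min(2,1/g)$, and let $\Phi_j=\varphi(S_j)+z_j^2/2$. We claim that $|z_j-z_{j-1}|\le\Phi_{j-1}-\Phi_j$ for $j\ge2$.

By symmetry, assume $z_j\ge z_{j-1}$. The function
$$g(s)=\sum_{t\in J_j}(y_{j-1}(t)-s)_+$$
satisfies $g(z_{j-1})\le S_{j-1}$ and $g(z_j)=S_j$. For almost every $s\in(z_{j-1},z_j)$, the number $N=-g'(s)$ counts the entries in $J_j$ that exceed $s$. Their mean over $J_j$ is $z_j>s$, so $N\ge1$. Also $g(s)\le N(1-s)$. Hence
$$-\frac{d}{ds}\varphi(g(s))=N\min\Big(2,\frac1{g(s)}\Big)\ge\min\Big(2,\frac1{1-s}\Big)\ge1+s.$$
Integrating from $z_{j-1}$ to $z_j$ proves the claim.

Finally, the mean absolute deviation of numbers in $[-1,1]$ is at most their standard deviation, which is at most $1$. Thus $S_1\le T/2$, and
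$$\sum_{j=2}^k|z_j-z_{j-1}|\le\Phi_1\le\varphi(T/2)+\tfrac12=\ln T+\tfrac32.\qquad∎$$
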